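\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[unicode]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Characterization of the Optimal Value Functions and Solution Maps of Parametric Quadratically Constrained Quadratic Programs in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} We determine which optimal value functions and which solution maps can occur for nonconvex quadratic programs with finitely many convex quadratic constraints in Hilbert spaces. The data depend on finitely many parameters, and the solutions are observed through finitely many linear functionals. For stable problems with a Legendre objective, exactly the Lipschitz subanalytic functions and the upper semicontinuous subanalytic maps with nonempty compact values occur, in any combination. In finite dimensions, ``subanalytic'' becomes ``semialgebraic''. Without the Legendre property, every Lipschitz function and every upper semicontinuous map with nonempty compact values occurs. For stable Legendre problems we also obtain H\"older stability of the solution set under arbitrary small perturbations of the data.
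\end{quote}

\section{Introduction}

Throughout, $\cH$ is a real Hilbert space and $\langle\cdot,\cdot\rangle$ is its inner product. Norms of vectors and of operators are both written $\|\cdot\|$. We are concerned with the problem
\begin{equation}\label{QP}
\begin{cases}
\min\ f(x,\omega):=\frac12\langle x,Tx\rangle+\langle c,x\rangle\\
\text{s.t. } x\in\cH,\ \ g_i(x,\omega):=\frac12\langle x,T_ix\rangle+\langle c_i,x\rangle+\alpha_i\le0,\ \ i=1,\dots,m.
\end{cases}\tag{$QP_\omega$}
\end{equation}
Its data $\omega=(T,c,T_1,\dots,T_m,c_1,\dots,c_m,\alpha_1,\dots,\alpha_m)$ consist of continuous self-adjoint operators, vectors and real numbers. They form a Banach space under the maximum of the norms of the entries. We write $\Omega$ for the set of data in which $T_1,\dots,T_m$ are positive semidefinite. The \emph{constraint set}, the \emph{solution set} and the \emph{optimal value} are $F(\omega)$, $\Sol(\omega)$ and $\varphi(\omega)$.

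The stability theory of \eqref{QP} rests on three conditions.
\begin{itemize}
\item[(A1)] $Q(x)=\langle x,Tx\rangle$ is a \emph{Legendre form} \cite{Hes}: it is weakly lower semicontinuous, and $x^n\rightharpoonup x$ together with $Q(x^n)\to Q(x)$ implies $x^n\to x$.
\item[(A2)] $\langle v,Tv\rangle>0$ for every $v\ne0$ with $T_iv=0$ and $\langle c_i,v\rangle\le0$ for all $i$.
\item[(A3)] The constraints are \emph{regular}: there is a point $x^0$, called a Slater point, with $g_i(x^0,\omega)<0$ for all $i$.
\end{itemize}
Let $\Omega_*$ be the set of $\omega\in\Omega$ that satisfy all three.

For quadratic programs in Euclidean spaces we refer to Lee, Tam and Yen \cite{LTY}. In Hilbert spaces, Dong \cite{Dong} showed that $\Sol(\cdot)$ is upper semicontinuous at the points of $\Omega_*$. He also showed that, when (A1) holds and $\varphi(\omega)$ is finite, (A2) and (A3) are necessary and sufficient for the continuity of $\varphi$ at $\omega$. If the solution is moreover unique, then $\Sol(\cdot)$ is continuous at $\omega$ and $\varphi$ is Lipschitz near $\omega$. The H\"older estimates and expansions for solutions in Bonnans and Shapiro \cite{BS} need growth or second-order conditions. In finite dimensions such conditions can be avoided, because all the sets involved are semialgebraic \cite{LMNP}; for a ball constraint, explicit exponents were found by Jiang and Li \cite{JL} and by Wang and Hu \cite{WH}. This reasoning is not available in Hilbert spaces, where polynomials need not even satisfy Sard's theorem \cite{Kup,LRT}.

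A list of stability properties is known to be complete once every object with these properties is shown to occur. Komiya \cite{Kom} proved an inverse of Berge's maximum theorem, and Baes, Diehl and Necoara \cite{BDN} obtained continuous maps from parametric convex programs; in these works the data are not quadratic. G\"unzel \cite{Gun} proved a universality theorem for the topology of stationary point sets of finite-dimensional quadratic programs. Closest to our aim is the theorem of Bolte, Le, Pauwels and Vaiter \cite{BLPV} that every semialgebraic function is the value function of a polynomial bilevel program. We know of no result of this kind for \eqref{QP} in infinite dimensions.

The present paper gives the complete list for \eqref{QP}. Let the data depend affinely on a point $p$ of a box in $\R^k$, let $\Pi:\cH\to\R^l$ be linear and continuous, and put
\[
\psi(p)=\varphi(\omega(p)),\qquad S(p)=\Pi(\Sol(\omega(p))).
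\]
Our main result, Theorem \ref{th:main}, says that \emph{a pair $(\psi,S)$ arises from data in $\Omega_*$ if and only if $\psi$ is Lipschitz, $S$ is upper semicontinuous with nonempty compact values, and both are subanalytic}. The equalities are exact, and the number of constraints needed depends only on $k$ and $l$. Finite-dimensional spaces give precisely the semialgebraic pairs among these. If (A1) is dropped, subanalyticity can be dropped too, and every pair with the other two properties occurs. Thus subanalyticity is exactly what the Legendre property adds to them.

Section 2 proves necessity and derives H\"older stability. Section 3 contains the main constructions, which encode a compact set by finitely many quadratic functions. The characterization and two examples are given in Section 4.

\section{Subanalyticity and H\"older Stability of the Global Solution Map}

In this section we reduce \eqref{QP} to an analytic problem in finitely many variables. The letter $C$ denotes positive constants that may change from line to line.

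\begin{definition}
Let $P\subset\R^k$ be a compact box. A \emph{family} is an affine map $P\ni p\mapsto\omega(p)\in\Omega$. It is \emph{stable} if $\omega(p)\in\Omega_*$ for all $p$, \emph{regular} if (A3) holds for all $p$, and \emph{bounded} if all the sets $F(\omega(p))$ lie in one ball.
\end{definition}

A subset of $\R^n$ is \emph{subanalytic} if, near each point of $\R^n$, it is a projection of a bounded semianalytic set. A function or a set-valued map is subanalytic, or semialgebraic, if its graph is. We use four classical facts; see \cite{BM,DM}.
\begin{itemize}
\item[(S1)] A bounded set is subanalytic if it is defined by a first-order formula involving polynomials, bounded subanalytic sets, and restrictions to compact boxes of functions analytic near those boxes.
\item[(S2)] A compact subanalytic set is homeomorphic to a finite simplicial complex. A set-valued map with bounded subanalytic graph has a subanalytic selection. A bounded subanalytic function on $(0,1]$ is, for small $t$, the sum of a convergent power series in $t^{1/n}$ for some $n$.
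\item[(S3)] If $\Phi\ge0$ is continuous and subanalytic on a compact box and has zero set $Y\ne\emptyset$, then $\dist(y,Y)\le C\Phi(y)^\beta$ on the box for some $\beta>0$ \cite[Theorem 6.4]{BM}.
\item[(S4)] A compact subanalytic subset of $\R^N$ is the image, under an analytic map, of a compact analytic manifold of dimension at most $N$ \cite[Theorem 0.1]{BM}.
\end{itemize}

A continuous quadratic form is Legendre if and only if it is the sum of an elliptic form and a form of finite rank \cite[Proposition 3.79]{BS}. Hence (A1) holds if and only if there are $\kappa,\gamma>0$ and a finite-dimensional subspace $E$, with orthogonal projection $\pi_E$, such that
\begin{equation}\label{eq:leg}
\langle x,Tx\rangle+\kappa\|\pi_Ex\|^2\ge\gamma\|x\|^2\qquad\forall x\in\cH.
\end{equation}
This inequality persists when $E$ and $\kappa$ are enlarged. With $\gamma/2$ in place of $\gamma$, it holds for all operators near $T$.

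We start with two lemmas. The first uses the recession argument of \cite{Dong}.

\begin{lemma}\label{le:comp}
Let $\omega\in\Omega_*$, let $\omega^n\to\omega$ in $\Omega$, and let $x^n\in F(\omega^n)$ satisfy $\sup_nf(x^n,\omega^n)<\infty$. Then $\{x^n\}$ is bounded. Moreover, $\Sol(\omega)$ is nonempty and compact.
\end{lemma}

\begin{proof}
Suppose that, along a subsequence, $\|x^n\|\to\infty$ and $v^n:=x^n/\|x^n\|\rightharpoonup v$. Dividing the objective and the constraints by $\|x^n\|^2$ gives
\[
\limsup\langle v^n,Tv^n\rangle\le0,\qquad \limsup\langle v^n,T_iv^n\rangle\le0.
\]
By weak lower semicontinuity, $\langle v,Tv\rangle\le0$ and $T_iv=0$. Since $T_i^n$ is positive semidefinite, $\langle c_i^n,x^n\rangle+\alpha_i^n\le0$, so $\langle c_i,v\rangle\le0$. As $\pi_Ev^n\to\pi_Ev$, \eqref{eq:leg} gives $\kappa\|\pi_Ev\|^2\ge\gamma$. Thus $v\neq0$, contrary to (A2).

In particular, every minimizing sequence of \eqref{QP} has a subsequence $x^n\rightharpoonup x$. The set $F(\omega)$ is weakly closed and $f(\cdot,\omega)$ is weakly lower semicontinuous, so $x\in\Sol(\omega)$ and $f(x^n,\omega)\to f(x,\omega)$. By (A1), $x^n\to x$. This proves the last assertion.
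\end{proof}

\begin{lemma}\label{le:lip}
Let $x^0$ be a Slater point for $\omega\in\Omega$, and put
\[
F_0(\omega')=\{x\in F(\omega')\mid f(x,\omega')\le f(x^0,\omega')\}.
\]
Let $U\subset\Omega$ be such that the sets $F_0(\omega')$, $\omega'\in U$, lie in one ball. Then, for all $\omega',\omega''\in U$ close to $\omega$ and all $x\in F_0(\omega')$, there is $\tilde x\in F(\omega'')$ with
\begin{equation}\label{eq:repair}
\|\tilde x-x\|\le C\|\omega'-\omega''\|,\qquad f(\tilde x,\omega'')\le f(x,\omega')+C\|\omega'-\omega''\|.
\end{equation}
Consequently $|\varphi(\omega')-\varphi(\omega'')|\le C\|\omega'-\omega''\|$. If $\omega\in\Omega_*$, one can take for $U$ a neighborhood of $\omega$ in $\Omega$.
\end{lemma}

\begin{proof}
Near $\omega$ we have $g_i(x^0,\cdot)\le-\eta$ for some $\eta>0$. Also $g_i(x,\omega'')\le\varepsilon:=C\|\omega'-\omega''\|$. By convexity, $\tilde x=(\eta x+\varepsilon x^0)/(\eta+\varepsilon)$ lies in $F(\omega'')$. It satisfies \eqref{eq:repair}, because $f$ is Lipschitz on bounded sets. Since $x^0\in F_0(\omega')$, the infimum of $f(\cdot,\omega')$ over $F_0(\omega')$ is $\varphi(\omega')$. The estimate for $\varphi$ follows by symmetry. The last assertion follows from Lemma \ref{le:comp}.
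\end{proof}

Since $P$ is compact and convex, Lemma \ref{le:lip} shows that $p\mapsto\varphi(\omega(p))$ is Lipschitz for every stable family and for every regular bounded family.

The next proof combines two familiar ideas: the finite-dimensional reduction behind Simon's inequality \cite{Sim}, and the parametrization of minimizers by a compact set of multipliers, as used for sub-Riemannian distances \cite{AG}.

\begin{theorem}\label{th:tame}
For every stable family there are a compact box $Z$ in a Euclidean space and an $\cH$-valued map $\xi$, analytic near $P\times Z$, such that
\begin{equation}\label{eq:cover}
\Sol(\omega(p))\subset\xi(p,Z)\qquad\forall p\in P.
\end{equation}
The function $p\mapsto\varphi(\omega(p))$ is Lipschitz and subanalytic. For every continuous linear map $\Pi:\cH\to\R^l$, the map $p\mapsto\Pi(\Sol(\omega(p)))$ has nonempty values and a compact subanalytic graph.
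\end{theorem}

\begin{proof}
Let $x\in\Sol(\omega(p))$. It minimizes the linear function $\langle T(p)x+c(p),\cdot\rangle$ on the convex set $F(\omega(p))$. By (A3) there is $\lambda\in\R^m_+$ with
\begin{equation}\label{eq:kkt}
T(p)x+c(p)+\sum_i\lambda_i\big(T_i(p)x+c_i(p)\big)=0,\qquad\lambda_ig_i(x,\omega(p))=0.
\end{equation}
For $p$ near a given point of $P$, one point $x^0$ satisfies $g_i(x^0,\omega(p))\le-\eta<0$, and the solutions $x$ are bounded by Lemma \ref{le:comp}. Taking the inner product of \eqref{eq:kkt} with $x^0-x$ and using the convexity of $g_i$, we get
\[
\eta\sum_i\lambda_i\le\langle T(p)x+c(p),x^0-x\rangle .
\]
By the compactness of $P$, all the pairs $(x,\lambda)$ lie in one bounded set. For the same reason, \eqref{eq:leg} holds for all $T(p)$ with a single choice of $E,\kappa,\gamma$.

For $\lambda\in\R^m_+$ and $y\in E$ put
\[
\xi(p,\lambda,y)=\Big(T(p)+\kappa\pi_E+\sum_i\lambda_iT_i(p)\Big)^{-1}\Big(\kappa y-c(p)-\sum_i\lambda_ic_i(p)\Big).
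\]
The operator being inverted is at least $\gamma I$, so $\xi$ is analytic near $P\times\R^m_+\times E$. By \eqref{eq:kkt}, $x=\xi(p,\lambda,\pi_Ex)$. Hence \eqref{eq:cover} holds for a large box $Z\subset\R_+^m\times E$, and
\[
\varphi(\omega(p))=\min\{f(\xi(p,z),\omega(p))\mid z\in Z,\ g_i(\xi(p,z),\omega(p))\le0\ \ \forall i\}.
\]
This function is subanalytic by (S1), and we already know that it is Lipschitz. Therefore
\begin{equation}\label{eq:Sigma}
\Sigma=\{(p,z)\in P\times Z\mid \xi(p,z)\in\Sol(\omega(p))\}
\end{equation}
is compact and subanalytic. So is its image under $(p,z)\mapsto(p,\Pi\xi(p,z))$, which is the graph in question. The values are nonempty by Lemma \ref{le:comp}.
\end{proof}

\begin{remark}
The same proof applies when $p\mapsto\omega(p)$ is analytic near $P$ instead of affine.
\end{remark}

The reduction also controls perturbations in the whole of $\Omega$. Neither uniqueness of the solution nor any second-order condition is assumed.

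\begin{theorem}\label{th:holder}
Let $\omega\in\Omega_*$. There are $C>0$ and $\beta\in(0,\frac12]$ such that the following statements hold.
\begin{itemize}
\item[\rm(a)] $\Sol(\omega)$ is bi-Lipschitz homeomorphic to a compact subanalytic set. In particular, it is homeomorphic to a finite simplicial complex.
\item[\rm(b)] If $x\in F(\omega)$ and $f(x,\omega)\le\varphi(\omega)+1$, then
\[
\dist(x,\Sol(\omega))\le C\big(f(x,\omega)-\varphi(\omega)\big)^\beta.
\]
\item[\rm(c)] For every $\omega'\in\Omega$ near $\omega$, the set $\Sol(\omega')$ is nonempty and
\[
\dist(x,\Sol(\omega))\le C\|\omega'-\omega\|^\beta\qquad\forall x\in\Sol(\omega').
\]
\end{itemize}
\end{theorem}

\begin{proof}
Take $E,\kappa,\gamma$ from \eqref{eq:leg}. For $y\in E$ let
\begin{equation}\label{eq:Phi}
\Phi(y)=\min_{x\in F(\omega)}\Big(f(x,\omega)+\frac\kappa2\|\pi_Ex-y\|^2\Big).
\end{equation}
The function being minimized is strongly convex with modulus $\gamma$, so it has a unique minimizer $x(y)$. Adding the variational inequalities for $y$ and $y'$ gives $\gamma\|x(y)-x(y')\|\le\kappa\|y-y'\|$. On any box in $E$, the function $\Phi(y)-\frac\kappa2\|y\|^2$ is the value function of a stable family. By Theorem \ref{th:tame}, $\Phi$ is continuous and subanalytic there.

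Clearly $\Phi\ge\varphi(\omega)$. Equality holds exactly on $Y=\pi_E(\Sol(\omega))$, and $x=x(\pi_Ex)$ for $x\in\Sol(\omega)$. Hence $Y$ is compact and subanalytic, and $\pi_E$ and $x(\cdot)$ are mutually inverse Lipschitz maps between $\Sol(\omega)$ and $Y$. With (S2), this proves (a).

The points $x$ in (b) form a bounded set by Lemma \ref{le:comp}. For such a point put $y=\pi_Ex$ and $\varepsilon=f(x,\omega)-\varphi(\omega)$. Strong convexity gives
\[
\varepsilon\ge\Phi(y)-\varphi(\omega)+\frac\gamma2\|x-x(y)\|^2.
\]
By (S3), for some $\beta\in(0,\frac12]$,
\[
\dist(x,\Sol(\omega))\le\|x-x(y)\|+\frac\kappa\gamma\dist(y,Y)\le C\varepsilon^\beta .
\]

For $\omega'$ near $\omega$, the function $f(\cdot,\omega')$ is weakly lower semicontinuous by \eqref{eq:leg}, and $F_0(\omega')$ is nonempty and weakly compact. Thus $\Sol(\omega')\ne\emptyset$. Given $x\in\Sol(\omega')$, Lemma \ref{le:lip} provides $\tilde x\in F(\omega)$ such that both $\|\tilde x-x\|$ and $f(\tilde x,\omega)-\varphi(\omega)$ are at most $C\|\omega'-\omega\|$. Applying (b) to $\tilde x$ proves (c).
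\end{proof}

\section{Quadratic Representation of Compact Sets}

We now prepare the converse of Theorem \ref{th:tame}. A \emph{quadratic function} on a Hilbert space $X$ is the sum of a continuous quadratic form, its \emph{quadratic part}, and a continuous affine function. A \emph{domain} is a subset of $X$ given by a regular system of finitely many convex quadratic inequalities.

\begin{definition}
A \emph{penalty function} with $s$ terms is a function
\[
h=q_0+\sum_{j=1}^s|q_j|,
\]
where $q_0,\dots,q_s$ are quadratic functions, with quadratic parts $Q_0,\dots,Q_s$. \emph{Majorants} for $h$ are continuous quadratic forms $B_1,\dots,B_s$ with $|Q_j(x)|\le B_j(x)$ for all $x$. They always exist. We say that $h$ is of \emph{Legendre type} if they can be chosen so that $Q_0-\sum_jB_j$ is a Legendre form.
\end{definition}

\begin{definition}\label{de:rep}
A \emph{representation} of a nonempty compact set $\Gamma\subset\R^N$ consists of a domain $D\subset X$, a penalty function $h$ and a continuous linear map $\Lambda:X\to\R^N$ such that
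\begin{itemize}
\item[(i)] $h(x)\ge\dist(\Lambda x,\Gamma)$ for all $x\in D$;
\item[(ii)] $\Lambda$ maps some bounded subset of $\{x\in D\mid h(x)=0\}$ onto $\Gamma$.
\end{itemize}
\end{definition}

A constant factor in (i) can be absorbed into $h$. The first power of the distance, however, is essential: it keeps the minimizers over $\Gamma$ when a Lipschitz function of $\Lambda x$ is added to a large multiple of $h$.

Given $D$, $h$, majorants $B_j$ and a radius $\rho$, consider the following problem in the variables $(x,\tau)\in X\times\R^{s+1}$:
\begin{equation}\label{eq:conv}
\begin{cases}
\min\ q_0(x)-q_0(0)+\tau_0+\sum_{j=1}^s\big(\tau_j-B_j(x)\big)\\
\text{s.t. } x\in D,\quad q_0(0)\le\tau_0,\quad \|x\|^2+\|\tau\|^2\le\rho^2,\\
\phantom{\text{s.t. }} B_j(x)\pm q_j(x)\le\tau_j,\quad j=1,\dots,s.
\end{cases}
\end{equation}

\begin{lemma}\label{le:conv}
Let $D$ be given by $r$ inequalities, and let $\mathcal M$ be a nonempty bounded set of minimizers of $h$ on $D$. For large $\rho$, problem \eqref{eq:conv} has the form \eqref{QP} with $m=r+2s+2$, and it has the following properties.
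\begin{itemize}
\item[\rm(a)] It satisfies {\rm(A2)} and {\rm(A3)}. It satisfies {\rm(A1)} if $Q_0-\sum_jB_j$ is a Legendre form.
\item[\rm(b)] Its optimal value is $\min_Dh$. The map $(x,\tau)\mapsto x$ sends its solution set injectively onto a set of minimizers of $h$ that contains $\mathcal M$.
\end{itemize}
The radius required depends only on $D$, $s$ and bounds for $\mathcal M$, $q_j$ and $B_j$.
\end{lemma}

\begin{proof}
The functions $B_j\pm q_j$ are convex, and the objective has no constant term. The ball constraint gives (A2). A Slater point of $D$, together with large values of $\tau_j$, gives (A3) when $\rho$ is large. The quadratic part of the objective is $Q_0-\sum_jB_j$, and adding finitely many variables preserves \eqref{eq:leg}.

At a feasible point the objective is at least $h(x)$. Equality holds exactly when $\tau_0=q_0(0)$ and $\tau_j=B_j(x)+|q_j(x)|$ for $j\ge1$. For large $\rho$ these values are feasible for all $x\in\mathcal M$, which proves (b).
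\end{proof}

The next lemma is the key step. We work with a vector that approximates the sequence of monomials $(u^\nu)$, the well-known joint eigenvector of the backward shifts. Reading a power series from this vector by a linear functional would give an error of the order of the residual, and a sum of squared residuals cannot dominate such an error. We therefore use a correction with an error of second order, in the manner of the adjoint corrections of numerical analysis \cite{PG}.

For a power series $\theta(u)=\sum_{\nu\in\N^d}\theta_\nu u^\nu$ with $\theta_\nu\in\R^N$, where $\N=\{0,1,\dots\}$, put
\[
|\theta|_*=\sum_\nu(1+|\nu|)\|\theta_\nu\|_1 .
\]

\begin{lemma}\label{le:key}
Let $\delta=1/(8d)$ and $|\theta|_*\le b<\infty$. There is a separable infinite-dimensional Hilbert space $X$, whose points have components $u\in\R^d$ and $z\in\R^N$ among others, and there is a penalty function $h$ of Legendre type on $X$ with $(d+1)(N+1)$ terms, such that
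\begin{itemize}
\item[\rm(a)] $h\ge\|z-\theta(u)\|_1$ whenever $\|u\|\le\delta$;
\item[\rm(b)] each $u$ with $\|u\|\le\delta$ is the component of exactly one zero of $h$, and these zeros form a bounded set.
\end{itemize}
For fixed $d,N,b$, the space $X$, the majorants and the bound in {\rm(b)} can be chosen independently of $\theta$, and the coefficients of $h$ depend continuously on $\theta$ in the norm $|\cdot|_*$.
\end{lemma}

\begin{proof}
\emph{Step 1: the residual.} Let $V=\ell^2(\N^d\setminus\{0\})$. For $v\in V$ we set $v_0:=1$. With $e_1,\dots,e_d$ the unit multi-indices, put
\[
R_{i,\nu}=v_{\nu+e_i}-u_iv_\nu,\qquad \cE(u,v)=\sum_{i=1}^d\sum_{\nu\in\N^d}R_{i,\nu}^2 .
\]
Expanding the squares gives
\begin{equation}\label{eq:E}
\cE(u,v)=A(v)-2\sum_{i=1}^du_iA_i(v)+\|u\|^2A_0(v),
\end{equation}
where
\[
A(v)=\sum_{i,\nu}v_{\nu+e_i}^2,\qquad A_i(v)=\sum_\nu v_{\nu+e_i}v_\nu,\qquad A_0(v)=1+\|v\|^2.
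\]
We have $\|v\|^2\le A(v)\le d\|v\|^2$. The quadratic parts of $A_0,\dots,A_d$ are at most $\|v\|^2$ in absolute value.

Let $\|u\|\le\delta$ and $\Delta_\nu=v_\nu-u^\nu$. Then $\Delta$ is square summable, $\Delta_0=0$ and $R_{i,\nu}=\Delta_{\nu+e_i}-u_i\Delta_\nu$. By the triangle inequality,
\begin{equation}\label{eq:Delta}
\sqrt{\cE(u,v)}\ge(1-\|u\|)\|\Delta\|\ge\tfrac12\|\Delta\|.
\end{equation}

\emph{Step 2: evaluation of $\theta$ with an error of second order.} For each $\nu$ choose a chain $0=\nu^0,\nu^1,\dots,\nu^n=\nu$, where $n=|\nu|$ and $\nu^j=\nu^{j-1}+e_{i_j}$. Telescoping gives
\[
v_\nu-u^\nu=\sum_{j=1}^nu^{\nu-\nu^j}R_{i_j,\nu^{j-1}}.
\]
Define
\[
Z_\nu(u,v)=v_\nu-\sum_{j=1}^nv_{\nu-\nu^j}R_{i_j,\nu^{j-1}}.
\]
Then $Z_\nu-u^\nu=-\sum_j\Delta_{\nu-\nu^j}R_{i_j,\nu^{j-1}}$. Each residual is at most $\sqrt{\cE}$ in absolute value, so \eqref{eq:Delta} yields $|Z_\nu-u^\nu|\le2|\nu|\cE$.

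The function $Z_\nu$ is a sum of $2|\nu|+1$ terms of the form $\pm v_\mu v_{\mu'}$ or $u_iv_\mu v_{\mu'}$. Hence
\[
Z(u,v):=\sum_\nu\theta_\nu Z_\nu(u,v)=W_0(v)+\sum_{i=1}^du_iW_i(v),
\]
where the components of $W_0,\dots,W_d:V\to\R^N$ are quadratic functions. Their quadratic parts are at most $2b\|v\|^2$ in absolute value, and their coefficients depend linearly and continuously on $\theta$. Moreover,
\begin{equation}\label{eq:Z}
\|Z(u,v)-\theta(u)\|_1\le2b\,\cE(u,v).
\end{equation}

\emph{Step 3: reduction to degree two.} Let $X$ be the space of tuples
\[
(v,u,r,w_1,\dots,w_d,z),\qquad r=(r_0,\dots,r_d)\in\R^{d+1},\quad w_i,z\in\R^N.
\]
Consider the quadratic functions
\[
\sigma_0=r_0-A_0(v),\qquad\sigma_i=r_i-u_ir_0+2A_i(v),\quad i=1,\dots,d.
\]
By \eqref{eq:E},
\[
A(v)+\sum_{i=1}^du_ir_i=\cE(u,v)+\sum_{i=1}^du_i\sigma_i+\|u\|^2\sigma_0.
\]
Therefore, for $\|u\|\le\delta$,
\begin{align*}
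h_1&:=A(v)+\sum_{i=1}^du_ir_i+2\delta\sum_{i=0}^d|\sigma_i|\ \ge\ \cE(u,v)+\delta\sum_{i=0}^d|\sigma_i|,\\
h_2&:=\sum_{i=1}^d\|w_i-W_i(v)\|_1+\Big\|z-W_0(v)-\sum_{i=1}^du_iw_i\Big\|_1\ \ge\ \|z-Z(u,v)\|_1.
\end{align*}
Put $K=8b(d+1)N+4$ and $h=Kh_1+h_2$. This is a penalty function with $(d+1)(N+1)$ terms. Since $K\ge2b$, (a) follows from \eqref{eq:Z}.

For $\|u\|\le\delta$, the function $h$ vanishes exactly when $v=(u^\nu)_{\nu\ne0}$, all $\sigma_i$ vanish, $w_i=W_i(v)$ and $z=\theta(u)$. These conditions determine the point, and they bound it in terms of $d,N,b$. This proves (b).

\emph{Step 4: the Legendre property.} Up to forms in the finitely many variables $(u,r,w,z)$, the quadratic part of $q_0$ is $KA(v)\ge K\|v\|^2$. Up to such forms, we can take majorants whose sum is
\[
\big(2\delta(1+2d)K+2b(d+1)N\big)\|v\|^2\le\Big(\frac34K+\frac K4-1\Big)\|v\|^2=(K-1)\|v\|^2.
\]
Thus $Q_0-\sum_jB_j$ is bounded below by $\|v\|^2$ minus a form of finite rank, and it satisfies \eqref{eq:leg}.
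\end{proof}

\begin{theorem}\label{th:suban}
Every nonempty compact subanalytic set $\Gamma\subset\R^N$ has a representation in $\ell^2$ in which $D$ is given by one inequality and $h$ is of Legendre type with $(N+2)^2+1$ terms.
\end{theorem}

\begin{proof}
Put $d=N+1$ and $\delta=1/(8d)$, and write $u=(t,u')\in\R\times\R^N$. By (S4), $\Gamma$ is the image of a compact analytic manifold under an analytic map. Around each point of the manifold take a chart, dilated so that the map is given by a power series converging absolutely at $(2,\dots,2)$. Add dummy variables if the dimension is less than $N$. By compactness we obtain finitely many series $\theta^1,\dots,\theta^J$ in $u'$ such that $|\theta^j|_*<\infty$ and
\[
\theta^j(u')\in\Gamma\ \text{ if }\|u'\|\le\delta,\qquad\Gamma=\bigcup_j\{\theta^j(u')\mid\|u'\|\le\delta/2\}.
\]
Choose distinct $t_1,\dots,t_J\in[0,\delta/2]$. Let $L_1,\dots,L_J$ be the Lagrange interpolation polynomials for these nodes, and put
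\[
\theta(u)=\sum_jL_j(t)\theta^j(u'),\qquad\vartheta(u)=\prod_j(t-t_j).
\]
If $\|u\|\le\delta$ and $t_j$ is a node nearest to $t$, then
\[
\dist(\theta(u),\Gamma)\le\|\theta(t,u')-\theta(t_j,u')\|\le C|t-t_j|\le C_1|\vartheta(u)|,
\]
with $C_1$ independent of $u$, because the nodes are distinct.

Apply Lemma \ref{le:key} to the $\R^{N+1}$-valued series $(\theta,\vartheta)$. Denote the resulting function by $\tilde h$ and its output components by $(z,z')\in\R^N\times\R$. On $D=\{\|u\|^2\le\delta^2\}$ we have
\[
h:=(1+C_1)\tilde h+C_1|z'|\ge\|z-\theta(u)\|_1+C_1|\vartheta(u)|\ge\dist(z,\Gamma).
\]
The added term is the absolute value of a linear function, so $h$ is of Legendre type. Let $\Lambda$ be the component $z$. The zeros of $\tilde h$ with $u=(t_j,u')$ and $\|u'\|\le\delta/2$ are zeros of $h$, and $\Lambda$ maps them onto $\Gamma$.
\end{proof}

For the other two classes of sets, the Legendre property is either automatic or not required. The degree can then be lowered in the usual way.

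\begin{lemma}\label{le:lift}
Let $D\subset X$ be a bounded domain and $\Gamma\subset\R^N$ a nonempty compact set. Let $G:X\to\R^r$ and $Z:X\to\R^N$ have components that are polynomials in finitely many quadratic functions. Suppose that
\[
\dist(Z(x),\Gamma)\le C\|G(x)\|_1\quad\forall x\in D,\qquad\Gamma\subset Z(\{x\in D\mid G(x)=0\}).
\]
Then $\Gamma$ has a representation in $X\times\R^s$ for some $s$. Its numbers of inequalities and terms are bounded in terms of $r$, $N$, the number of inequalities of $D$, the number of quadratic functions and the degrees of the polynomials.
\end{lemma}

\begin{proof}
List the quadratic functions, then their monomials up to the required degree in order of increasing degree, and then the components of $G$ and $Z$. This gives functions $\bar w_1,\dots,\bar w_s$ with
\[
\bar w_j(x)=\zeta_j(x,\bar w_1(x),\dots,\bar w_{j-1}(x)),
\]
where each $\zeta_j$ is quadratic. Let $D'$ be the product of $D$ with a ball in $\R^s$ containing $\bar w(D)$. Put $q_j(x,w)=w_j-\zeta_j(x,w_1,\dots,w_{j-1})$. Quadratic functions are Lipschitz on bounded sets, so induction on $j$ gives
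\[
\|w-\bar w(x)\|\le C\sum_j|q_j(x,w)|\qquad\text{on }D'.
\]
Let $w_G$ and $w_Z$ be the blocks of $w$ corresponding to $G$ and $Z$. Then $D'$, the map $\Lambda(x,w)=w_Z$ and a large multiple of $\|w_G\|_1+\sum_j|q_j|$ form a representation.
\end{proof}

\begin{corollary}\label{co:semialg}
Every nonempty compact semialgebraic set $\Gamma\subset\R^N$ has a representation in a finite-dimensional space.
\end{corollary}

\begin{proof}
The set $\Gamma$ is a finite union of sets given by non-strict polynomial inequalities \cite[Theorem 2.7.2]{BCR}. Using squared slack variables, we write it as a finite union of projections of compact algebraic sets.

Hironaka's resolution theorem (see \cite[Chapter II]{AK}) provides, for a compact irreducible real algebraic set $W$, a compact nonsingular real algebraic set and a regular map from it to $W$ whose image contains the complement of an algebraic subset of smaller dimension. By induction on the dimension, $\Gamma$ is a finite union of regular images of compact nonsingular algebraic sets. Replace these sets by the graphs of the maps, and place the graphs in distinct parallel hyperplanes of one Euclidean space. We obtain a compact algebraic set $Y$ and a linear map $Z$ with $Z(Y)=\Gamma$.

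At each point of $Y$, the Jacobian of a system $G$ of generators of the ideal of $Y$ has rank equal to the local codimension of $Y$. By the implicit function theorem and compactness, $\dist(x,Y)\le C\|G(x)\|_1$ on a ball containing $Y$. Lemma \ref{le:lift} now applies.
\end{proof}

The last construction starts from a smooth map with many critical values, in the spirit of Whitney \cite{Whi}. Its formula is modeled on Schoenberg's space-filling curve \cite{Sch}.

\begin{theorem}\label{th:all}
Every nonempty compact set $\Gamma\subset\R^N$ has a representation in $\ell^2$ whose numbers of inequalities and terms are bounded in terms of $N$ alone.
\end{theorem}

\begin{proof}
We verify the assumptions of Lemma \ref{le:lift}. They are invariant under affine changes of coordinates in $\R^N$, so we may suppose that $\Gamma\subset[0,1]^N$.

\emph{Step 1: a flat parametrization of $\Gamma$.} Let $\eta$ be a smooth $2$-periodic function equal to $0$ on $[0,\frac13]$ and to $1$ on $[\frac23,1]$. Put
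\[
\chi(t)=\sum_{n\ge1}2^{-15n}\eta(3^{n-1}t).
\]
Since $2^{15}>3^9$, the function $\chi$ is of class $C^9$, with bounded derivatives. Let $t=\sum_n2\epsilon_n3^{-n}$, $\epsilon_n\in\{0,1\}$, be a point of the Cantor set $\mathcal C$. Modulo $2$, the number $3^{n-1}t$ lies in $[0,\frac13]$ if $\epsilon_n=0$ and in $[\frac23,1]$ if $\epsilon_n=1$. Hence $\chi(t)=\sum_n\epsilon_n2^{-15n}$, and the derivatives of $\chi$ of orders $1,\dots,9$ vanish at $t$.

Let $d=15N$, and write the coordinates of $u\in\R^d$ as $u_{ij}$, with $1\le i\le N$ and $0\le j\le14$. Define $\Theta:\R^d\to\R^N$ by
\[
\Theta_i(u)=\sum_{j=0}^{14}2^j\chi(u_{ij}).
\]
Expansion in base $2^{15}$ shows that $\Theta(\mathcal C^d)=[0,1]^N$. So the compact set $\Gamma_0=\mathcal C^d\cap\Theta^{-1}(\Gamma)$ satisfies $\Theta(\Gamma_0)=\Gamma$. Taylor's formula at a nearest point of $\Gamma_0$ gives
\begin{equation}\label{eq:flat}
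\dist(\Theta(u),\Gamma)\le C\dist(u,\Gamma_0)^4.
\end{equation}

\emph{Step 2: control of the distance to $\Gamma_0$.} In this step we number the coordinates of $\R^d$ by a single index $a$. Put $s=\lfloor d/2\rfloor+1$. The point evaluations $\delta_y$ form a bounded set in the dual of the Sobolev space $H^s(\R^d)$. Let $V_0$ be the closed linear span of $\{\delta_y\mid y\in\Gamma_0\}$ in this dual. Fix a smooth compactly supported function $\phi$ equal to $1$ on $[0,1]^d$. Let $M_a$ be the adjoint of multiplication by $y_a\phi(y)$, so that $M_a\delta_y=y_a\delta_y$ for $y\in\Gamma_0$. For $v\in V_0$ put
\[
\cE_0(u,v)=(v(\phi)-1)^2+\sum_{a=1}^d\|M_av-u_av\|^2.
\]
Then $\cE_0(u,\delta_u)=0$ for $u\in\Gamma_0$. We claim that
\begin{equation}\label{eq:sob}
\dist(u,\Gamma_0)^4\le C\,\cE_0(u,v)\qquad\forall u\in[-1,1]^d,\ v\in V_0.
\end{equation}

Let $r=\dist(u,\Gamma_0)>0$; note that $r\le2\sqrt d$. Fix smooth functions $k_a$ on $\R^d$ with $k_a(y)=y_a/\|y\|^2$ for $\|y\|\ge1$, and put
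\[
\phi_a(y)=\phi(y)\,r^{-1}k_a\big((y-u)/r\big).
\]
For $y\in\Gamma_0$ we have $\sum_a(y_a-u_a)\phi_a(y)=1=\phi(y)$. By linearity and continuity,
\[
v(\phi)=\sum_a(M_av-u_av)(\phi_a)\qquad\forall v\in V_0.
\]
The derivatives of $\phi_a$ of order at most $s$ are bounded by $C(r+\|y-u\|)^{-1-s}$. Therefore
\[
\|\phi_a\|_{H^s}^2\le Cr^{d-2-2s}\le Cr^{-4},
\]
because $d-2-2s$ equals $-3$ or $-4$. It follows that
\[
1\le|v(\phi)|+|v(\phi)-1|\le Cr^{-2}\sqrt{\cE_0(u,v)},
\]
which is \eqref{eq:sob}.

\emph{Step 3: evaluation of $\chi$ with an error of second order.} Let $U_n$ be the Chebyshev polynomials of the second kind. They satisfy $U_{-1}=0$, $U_0=1$, $U_n=2tU_{n-1}-U_{n-2}$, and $|U_n|\le n+1$ on $[-1,1]$. The sine series of the odd $C^9$ function $\chi(\cos\tau)\sin\tau$ gives
\[
\chi(t)=\sum_{n\ge0}\chi_nU_n(t)\quad\text{on }[-1,1],\qquad\chi_n=O(n^{-9}).
\]
Let $V_1$ be the Hilbert space of sequences $(v_n)_{n\ge1}$ with $\|v\|^2=\sum_nn^{-4}v_n^2<\infty$. Set $v_0:=1$ and $v_{-1}:=0$, and put
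\[
R_n=v_n-2tv_{n-1}+v_{n-2},\qquad\cE_1(t,v)=\sum_{n\ge1}n^{-4}R_n^2.
\]
For $|t|\le1$, the sequence $v=(U_n(t))_{n\ge1}$ has norm less than $3$ and satisfies $\cE_1(t,v)=0$. For an arbitrary $v$, the recurrence gives
\[
\Delta_n:=v_n-U_n(t)=\sum_{j=1}^nU_{n-j}(t)R_j .
\]
Since $|R_j|\le j^2\sqrt{\cE_1}$, we get $|\Delta_n|\le n^4\sqrt{\cE_1}$. Put $Y_n=v_n-\sum_{j=1}^nv_{n-j}R_j$. Then
\[
|Y_n-U_n(t)|=\Big|\sum_{j=1}^n\Delta_{n-j}R_j\Big|\le n^7\cE_1.
\]
Each $Y_n$ is affine in $t$, and its coefficients are quadratic functions of $v$ of norm $O(n^5)$. So $Y=\sum_n\chi_nY_n$ is affine in $t$ with quadratic coefficients, and
\begin{equation}\label{eq:cheb}
|Y(t,v)-\chi(t)|\le C\,\cE_1(t,v)\qquad\forall t\in[-1,1],\ v\in V_1.
\end{equation}

\emph{Step 4: conclusion.} Let $X=\R^d\times V_0\times V_1^d$, with points $(u,v^0,(v^{ij}))$. This space is separable and infinite-dimensional. Let $D$ be given by $u_{ij}^2\le1$ and by one large ball constraint. Put
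\[
G=\cE_0(u,v^0)+\sum_{i,j}\cE_1(u_{ij},v^{ij}),\qquad Z_i=\sum_{j=0}^{14}2^jY(u_{ij},v^{ij}).
\]
These are polynomials of bounded degree in a number of quadratic functions that depends only on $N$. By \eqref{eq:flat}, \eqref{eq:sob} and \eqref{eq:cheb},
\[
\dist(Z,\Gamma)\le\|Z-\Theta(u)\|+\dist(\Theta(u),\Gamma)\le CG\qquad\text{on }D.
\]
For $u\in\Gamma_0$, the choice $v^0=\delta_u$, $v^{ij}=(U_n(u_{ij}))_{n\ge1}$ gives a point of $D$ with $G=0$ and $Z=\Theta(u)$. Lemma \ref{le:lift} yields the representation.
\end{proof}

\section{Characterization of the Optimal Value Function and the Solution Map}

Fix a compact box $P\subset\R^k$ and an integer $l\ge0$.

\begin{definition}
Let $\psi:P\to\R$ and $S:P\rightrightarrows\R^l$. The pair $(\psi,S)$ is \emph{admissible} if $\psi$ is Lipschitz and $S$ is upper semicontinuous with nonempty compact values. A family \emph{realizes} $(\psi,S)$ if there is a continuous linear map $\Pi:\cH\to\R^l$ such that
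\[
\varphi(\omega(p))=\psi(p),\qquad\Pi(\Sol(\omega(p)))=S(p)\qquad\forall p\in P.
\]
\end{definition}

Since $P$ is compact, the condition on $S$ means that its values are nonempty and its graph is compact. No relation between $\psi$ and $S$ is imposed. We can now state the main result.

\begin{theorem}\label{th:main}
Let $\psi:P\to\R$ and $S:P\rightrightarrows\R^l$.
\begin{itemize}
\item[\rm(a)] The pair $(\psi,S)$ is realized by a stable family in a finite-dimensional space if and only if it is admissible and $\psi$, $S$ are semialgebraic.
\item[\rm(b)] The pair $(\psi,S)$ is realized by a stable family in a Hilbert space if and only if it is admissible and $\psi$, $S$ are subanalytic. One can then take $\cH=\ell^2$ and
\[
m=2(k+l+3)^2+2k+5 .
\]
\item[\rm(c)] Every admissible pair is realized by a regular bounded family in $\ell^2$, with $m$ bounded in terms of $k$ and $l$. The optimal value functions of regular bounded families are exactly the Lipschitz functions on $P$.
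\end{itemize}
In each case the realizing family can be chosen bounded, with {\rm(A2)} and {\rm(A3)} valid for all $p$, and with $p$ entering only the constant terms of $2k$ linear constraints.
\end{theorem}

\begin{proof}
\emph{Necessity.} In (b) this is Theorem \ref{th:tame}. In (a), admissibility follows from the same theorem, and the graphs are semialgebraic by the Tarski--Seidenberg theorem. In (c), the value function is Lipschitz by Lemma \ref{le:lip}.

\emph{Sufficiency.} Let $(\psi,S)$ be admissible, put $N=k+l+1$, and consider the compact set
\[
\Gamma=\{(p,y,\psi(p))\mid p\in P,\ y\in S(p)\}\subset\R^N.
\]
It is semialgebraic in case (a) and subanalytic in case (b). Take a representation $(D,h,\Lambda)$ of $\Gamma$ from Corollary \ref{co:semialg} in case (a), from Theorem \ref{th:suban} in case (b), and from Theorem \ref{th:all} in case (c). Write $\Lambda x=(a(x),y(x),t(x))\in\R^k\times\R^l\times\R$.

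Choose $L\ge1$ such that $|\psi(p)-\psi(p')|\le(L-1)\|p-p'\|_1$ on $P$, and put $M=2+L\sqrt k$. For $p\in P$, the function
\[
G_p(a,y,t)=t+L\|p-a\|_1
\]
is Lipschitz on $\R^N$ with constant $M-1$, and
\begin{equation}\label{eq:Gp}
G_p(a,y,t)\ge\psi(p)+\|p-a\|_1\qquad\forall(a,y,t)\in\Gamma.
\end{equation}
Consider the penalty function
\[
J_p(x)=Mh(x)+G_p(\Lambda x).
\]
Let $x\in D$, and let $z$ be a point of $\Gamma$ nearest to $\Lambda x$. By Definition \ref{de:rep}(i), $\|\Lambda x-z\|\le h(x)$. Together with \eqref{eq:Gp}, this gives
\[
J_p(x)\ge h(x)+G_p(z)\ge\psi(p).
\]
If $J_p(x)=\psi(p)$, then $h(x)=0$, $\Lambda x=z\in\Gamma$ and $a(x)=p$. Hence $y(x)\in S(p)$.

Conversely, let $\mathcal M_p$ consist of the points $x$ of the bounded set in Definition \ref{de:rep}(ii) for which $a(x)=p$. Then $y(\mathcal M_p)=S(p)\ne\emptyset$, and $J_p=\psi(p)$ on $\mathcal M_p$. Thus $\min_DJ_p=\psi(p)$.

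Apply Lemma \ref{le:conv} to $J_p$ and $\mathcal M_p$, with zero majorants for the $k$ terms $L|p_i-a_i(x)|$. One radius $\rho$ serves for all $p\in P$. We obtain a bounded family that satisfies (A2) and (A3) and realizes $(\psi,S)$ with $\Pi(x,\tau)=y(x)$. The parameter appears only in the $2k$ linear constraints produced by those $k$ terms.

Condition (A1) is automatic in case (a). In case (b) it holds because $h$ is of Legendre type. In that case $D$ has one inequality and $J_p$ has $(N+2)^2+1+k$ terms, which gives the stated value of $m$. The bound on $m$ in case (c) comes from Theorem \ref{th:all}.
\end{proof}

For one parameter, the theorem lists all the possible expansions of the optimal value.

\begin{corollary}\label{co:puiseux}
A function of $t\ge0$ coincides near $0$ with the optimal value function of a stable family on $[0,1]$ if and only if it is given near $0$ by a convergent series
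\[
a_0+\sum_{j\ge n}a_jt^{j/n}
\]
for some integer $n\ge1$. Every such series occurs with $39$ constraints. Moreover, every stable family on $[0,1]$ has, for small $t\ge0$, solutions $x(t)\in\Sol(\omega(t))$ given by a norm convergent power series in a root of $t$.
\end{corollary}

\begin{proof}
The value function has a convergent expansion in a root of $t$ by (S2). Since it is Lipschitz, no exponent lies strictly between $0$ and $1$. Conversely, such a series is Lipschitz and subanalytic on some interval $[0,\varepsilon]$. Extend it by a constant and apply Theorem \ref{th:main}(b) with $k=1$, $l=0$.

For the last assertion, use (S2) to select a subanalytic $z(t)$ with $(t,z(t))$ in the set \eqref{eq:Sigma} for $t>0$. Extend it to $t=0$ by its limit, and put $x(t)=\xi(t,z(t))$.
\end{proof}

Our first example shows that Theorems \ref{th:tame} and \ref{th:holder} fail without (A1), even when the constraint set is bounded and solutions always exist.

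\begin{example}
Let $P=[0,1]$ and let $\mathcal C$ be the Cantor set. For $p>0$ put
\[
\psi(p)=p\sin(\log p),\qquad S(p)=\mathcal C\times\Big\{\frac1{1-\log p}\Big\},
\]
and let $\psi(0)=0$, $S(0)=\mathcal C\times\{0\}$. This pair is admissible. By Theorem \ref{th:main}(c), it is realized by a bounded family satisfying (A2) and (A3). At $p=0$, the value function has no one-sided derivative and the solution set has infinitely many connected components. The estimate in Theorem \ref{th:holder}(c) fails there for every $\beta>0$.
\end{example}

The second example shows that the conclusions of Theorem \ref{th:holder} are not locally uniform on $\Omega_*$, even near a problem with a unique solution.

\begin{example}\label{ex:nonuniform}
Apply Lemma \ref{le:key} with $d=2$, $N=1$, $b=21$, and minimize $z+2h$ on $\{\|u\|\le1/16\}$. On this domain $z+2h\ge\theta(u)+h$. So the minimizers correspond one-to-one to the minimizers of $\theta$ on the disc $\|u\|\le1/16$. Lemma \ref{le:conv} gives data $\omega_\theta\in\Omega_*$ whose solutions have the same property. These data lie in one fixed space and depend continuously on $\theta$.

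For $\theta^0(u)=\|u\|^4$ we have $|\theta^0|_*=20$, and $\Sol(\omega_{\theta^0})$ is a singleton. Hence $\Sol(\cdot)$ is continuous at $\omega_{\theta^0}$. Now fix $n\ge1$. For small $\varepsilon,\varepsilon'>0$, the polynomials
\[
(\|u\|^2-\varepsilon^2)^2+\varepsilon'\big(\operatorname{Re}(u_1+iu_2)^n\big)^2
\quad\text{and}\quad
(\|u\|^2-\varepsilon^2)^2+\varepsilon'u_1^{2n}
\]
are arbitrarily close to $\theta^0$. The first has exactly $2n$ minimizers. For the second, subtracting $tu_1$ with small $t>0$ moves the first coordinate of the minimizers from $0$ to $(t/(2n\varepsilon'))^{1/(2n-1)}$.

Thus, for every $n$, each neighborhood of $\omega_{\theta^0}$ contains a problem with exactly $2n$ solutions, and a problem for which Theorem \ref{th:holder}(c) requires $\beta\le1/(2n-1)$.
\end{example}

\section{Conclusions}

We have described all the optimal value functions, and all the finite-dimensional images of solution maps, of stable families of quadratic programs with convex quadratic constraints. The Legendre property does not preserve the semialgebraic behavior of finite-dimensional problems, but it forces subanalytic behavior, and every admissible subanalytic pair occurs. Without this property every admissible pair occurs.

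Dong \cite{Dong} asked for a verifiable condition ensuring that $\Sol(\omega)$ is a singleton. On $\Omega_*$, uniqueness is equivalent to uniqueness of the minimizer of the function \eqref{eq:Phi} of finitely many variables. Conversely, the construction in Example \ref{ex:nonuniform}, with arbitrary $d$ and $b$, shows that this question contains the uniqueness question for an arbitrary analytic function on a small ball. This identifies the difficulty of an exact criterion, although it does not supply a practical test.

Two questions about Theorem \ref{th:main}(b) remain open. What is the least number of constraints that suffices for given $k$ and $l$? Which pairs occur when the objective is required to be strongly convex?

\begin{thebibliography}{99}

\bibitem{AG} A. Agrachev, J.-P. Gauthier, On the subanalyticity of Carnot--Carath\'eodory distances, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 18 (2001), 359--382.

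\bibitem{AK} S. Akbulut, H. King, Topology of Real Algebraic Sets, Springer, New York, 1992.

\bibitem{BDN} M. Baes, M. Diehl, I. Necoara, Every continuous nonlinear control system can be obtained by parametric convex programming, IEEE Trans. Automat. Control 53 (2008), 1963--1967.

\bibitem{BM} E. Bierstone, P. D. Milman, Semianalytic and subanalytic sets, Publ. Math. IH\'ES 67 (1988), 5--42.

\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

\bibitem{BLPV} J. Bolte, Q.-T. Le, E. Pauwels, S. Vaiter, Geometric and computational hardness of bilevel programming, arXiv:2407.12372.

\bibitem{BS} J. F. Bonnans, A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, New York, 2000.

\bibitem{Dong} V. V. Dong, Some stability properties of parametric quadratically constrained nonconvex quadratic programs in Hilbert spaces, arXiv:1706.02953.

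\bibitem{DM} L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996), 497--540.

\bibitem{Gun} H. G\"unzel, Stationary point sets: convex quadratic optimization is universal in nonlinear optimization, arXiv:1210.6817.

\bibitem{Hes} M. R. Hestenes, Applications of the theory of quadratic forms in Hilbert space to the calculus of variations, Pacific J. Math. 1 (1951), 525--581.

\bibitem{JL} R. Jiang, X. Li, H\"olderian error bounds and Kurdyka--\L ojasiewicz inequality for the trust region subproblem, Math. Oper. Res. 47 (2022), 3025--3050.

\bibitem{Kom} H. Komiya, Inverse of the Berge maximum theorem, Econom. Theory 9 (1997), 371--375.

\bibitem{Kup} I. Kupka, Counterexample to the Morse--Sard theorem in the case of infinite-dimensional manifolds, Proc. Amer. Math. Soc. 16 (1965), 954--957.

\bibitem{LTY} G. M. Lee, N. N. Tam, N. D. Yen, Quadratic Programming and Affine Variational Inequalities: A Qualitative Study, Springer, New York, 2005.

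\bibitem{LRT} A. Lerario, L. Rizzi, D. Tiberio, Sard properties for polynomial maps in infinite dimension, arXiv:2407.02296.

\bibitem{LMNP} G. Li, B. S. Mordukhovich, T. T. A. Nghia, T. S. Pham, Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates, Math. Program. 168 (2018), 313--346.

\bibitem{PG} N. A. Pierce, M. B. Giles, Adjoint recovery of superconvergent functionals from PDE approximations, SIAM Rev. 42 (2000), 247--264.

\bibitem{Sch} I. J. Schoenberg, On the Peano curve of Lebesgue, Bull. Amer. Math. Soc. 44 (1938), 519.

\bibitem{Sim} L. Simon, Asymptotics for a class of non-linear evolution equations, with applications to geometric problems, Ann. of Math. 118 (1983), 525--571.

\bibitem{WH} Y. Wang, S. Hu, Upper H\"olderian with explicit exponent of solution mapping with applications to ball constrained least squares problems, arXiv:2608.22436.

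\bibitem{Whi} H. Whitney, A function not constant on a connected set of critical points, Duke Math. J. 1 (1935), 514--517.

\end{thebibliography}
\end{document}
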